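# MAP Estimation With Bernoulli Randomness: Sharp Rates From Smoothness and Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** BOPE is a randomized Frank–Wolfe method for non-convex MAP estimation. Bui et al. state that it converges almost surely at rate $O(1/T)$. We show that this fails even for a concave quadratic, and we prove sharp replacements. On every analytic problem over a polytope, the stationarity gap of BOPE, averaged over iterations $T$ to $2T$, is $O(\sqrt{\log\log T/T})$, and this order is attained. After two changes that add no gradients or linear programs, the rate becomes $O(1/T)$ on all such problems. For smoothness order $k$ in dimension $d$, the modified method has rate $O(T^{-\alpha})$ with $\alpha=\max\{\frac12,\frac{k-1}{k+d-2}\}$, and this exponent is exact. The standard non-convex Frank–Wolfe exponent $1/2$ therefore improves precisely when $k>d$. Every infinitely differentiable objective has rate $T^{-1+o(1)}$, with no convexity, genericity or Łojasiewicz assumption.

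**INDEX TERMS** Bernoulli randomness, MAP estimation, Frank–Wolfe method, quantitative Sard theorem.

## I. INTRODUCTION

Maximum a posteriori (MAP) estimation asks for a solution of

$$\max_{x\in\Omega}\,[f(x)=g_1(x)+g_2(x)],\tag{1}$$

where $g_1$ is a log-likelihood and $g_2$ is a log-prior. Throughout, $\Omega$ is a compact convex set of dimension $d\ge2$. We work in its affine hull, identified with $\mathbb R^d$. Since $f$ need not be concave, progress is measured by the Frank–Wolfe gap

$$\operatorname{gap}(x)=\max_{a\in\Omega}\langle\nabla f(x),a-x\rangle,$$

which vanishes exactly at stationary points.

Bui, Vu, Nguyen and Than [1] introduced BOPE for (1). Their Theorem 1 asserts almost sure convergence to a stationary point at rate $O(1/T)$ whenever $g_1,g_2$ are continuously differentiable. Their argument uses a Lipschitz gradient and yields $\sum_t\operatorname{gap}(x_t)/t<\infty$. This gives $O(1/\log T)$ for the best iterate. With better step sizes, the standard guarantee for Frank–Wolfe methods is $O(T^{-1/2})$ [3], [4].

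This paper makes three contributions.

- We modify the sampling and the step size of BOPE. On polytopes, the resulting method has rate $O(T^{-\alpha})$ for smoothness order $k$, and $O(1/T)$ for analytic objectives. It needs to know neither $k$ nor any smoothness constant. The same bounds hold for Frank–Wolfe with exact gradients.
- We prove that $\alpha$ is the exact worst-case exponent of this method for all $k,d\ge2$.
- We determine the worst-case almost sure rate of the original BOPE on analytic problems over polytopes, measured by the averaged gap. In particular, Theorem 1 of [1] is false as stated.

*Organization:* Section II reviews earlier work. Section III states the results, Section IV applies them to the models of [1], and Section V concludes. The proofs are in the appendices.

## II. RELATED WORK

BOPE extends the OPE method of Than and Doan [2]. It maintains two random mixtures of likelihood and prior, takes a Frank–Wolfe step for each, and keeps the better result.

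> **Algorithm 1: BOPE [1]**
>
> **Input:** $p\in(0,1)$, $x_1\in\Omega$. Set $A_1^l=1$ and $A_1^u=0$. All later increments of $A^l,A^u$ are independent Bernoulli($p$) variables.
>
> For $t=1,2,\dots$:
> 1. For $i\in\{l,u\}$, set $F_t^i=\frac{A_t^i}{t}\frac{g_1}{p}+\big(1-\frac{A_t^i}{t}\big)\frac{g_2}{1-p}$.
> 2. Choose $a_t^i\in\arg\max_{a\in\Omega}\langle\nabla F_t^i(x_t),a\rangle$.
> 3. Let $x_{t+1}$ be whichever of the two points $x_t+(a_t^i-x_t)/t$ has larger $f$.

For non-convex objectives with Lipschitz gradient, Lacoste-Julien [3] proved the rate $O(T^{-1/2})$. Backtracking [4] and inexact-gradient [5] analyses have the same exponent. Frank–Wolfe iterates need not converge to a single point, even in smooth convex problems [6].

Faster rates are known under Łojasiewicz-type assumptions, for Frank–Wolfe variants with away or pairwise steps [7] and for the gradient method [8]. Those arguments need search directions well aligned with the projected gradient, which ordinary Frank–Wolfe directions need not be. Their assumptions also exclude some $C^\infty$ objectives.

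In fixed dimension, trapping algorithms search grids on hyperplanes. On a cube they find an $\varepsilon$-stationary point with $O(\varepsilon^{-(d-1)/2})$ evaluations [9]; see [10] for higher smoothness. Such methods can use fewer evaluations than ours. Our subject is the inexpensive local iteration of [1].

Our upper bound adapts Yomdin's quantitative Sard theorem [11], including his use of local polynomial approximation. The additional difficulty is that a small gap does not imply a small gradient near the boundary. Our lower bound adapts Whitney's critical arc [12] and Norton's treatment by quasi-arcs [13]. To our knowledge, the resulting dependence of the Frank–Wolfe rate on smoothness and dimension is new.

## III. BALANCED BERNOULLI RANDOMNESS IN MAP ESTIMATION

As observed in [1], the two mixtures have the form

$$F_t^i=f+h_t^i\varphi,\qquad h_t^i=\frac{A_t^i}{t}-p,\qquad\varphi=\frac{g_1}{p}-\frac{g_2}{1-p}.\tag{2}$$

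Independent draws make $h_t^i$ of order $t^{-1/2}$. We replace them by systematic sampling [14]. Each increment is still Bernoulli($p$), but $|h_t^i|\le1/t$ always holds. We also replace the step $1/t$ by a backtracking step in the manner of [4].

> **Algorithm 2: Balanced BOPE**
>
> **Input:** $p\in(0,1)$, $x_1\in\Omega$. Draw $\xi^l,\xi^u$ uniformly from $[0,1)$. Set $A_t^i=\lfloor pt+\xi^i\rfloor$ and $M_1=1$.
>
> For $t=1,2,\dots$:
> 1. Compute $a_t^l,a_t^u$ by steps 1 and 2 of Algorithm 1.
> 2. Set $\Delta_t=\max\{0,\max_i\langle\nabla f(x_t),a_t^i-x_t\rangle\}$ and $\gamma_t=\min\{1,\Delta_t/M_t\}$.
> 3. Let $y_t$ be whichever of the two points $x_t+\gamma_t(a_t^i-x_t)$ has larger $f$.
> 4. If $f(y_t)\ge f(x_t)+\gamma_t\Delta_t/2$, accept: $x_{t+1}=y_t$, $M_{t+1}=M_t$. Otherwise reject: $x_{t+1}=x_t$, $M_{t+1}=2M_t$.
>
> **Output at time $T$:** the iterate $\hat x_T$ with smallest $\Delta_t$ among $T/2\le t\le T$.

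For an integer $k\ge2$, call $g$ *$k$-smooth* if it is $C^{k-1}$ near $\Omega$ and its derivatives of order $k-1$ are Lipschitz on $\Omega$. Let $\|g\|_k$ be the largest of these Lipschitz constants and of the sup norms on $\Omega$ of the derivatives of order less than $k$. *Analytic* means real analytic near $\Omega$. Put

$$\theta=\min\Big\{1,\frac{d-1}{k-1}\Big\},\qquad\alpha=\frac1{1+\theta}=\max\Big\{\frac12,\frac{k-1}{k+d-2}\Big\}.$$

Let $N(\varepsilon)$ be the number of indices $t$, over the whole infinite run, with $\operatorname{gap}(x_t)\ge\varepsilon$.

**Theorem 1 (Convergence).** *Every run of Algorithm 2 satisfies the following, for all $\varepsilon\in(0,1]$ and $T\ge1$.*

*(a) If $g_1,g_2$ are $C^1$, then $\operatorname{gap}(x_t)\to0$ and $f(x_t)$ increases to a stationary value $f^*$. If the stationary points are isolated, $x_t$ converges to one of them.*

*(b) If $\Omega$ is a polytope and $g_1,g_2$ are $k$-smooth, then*

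$$N(\varepsilon)\le C\varepsilon^{-1/\alpha},\qquad\operatorname{gap}(\hat x_T)\le CT^{-\alpha}.$$

*Here $C$ depends only on $\Omega,k,p$ and a bound on $\|g_1\|_k,\|g_2\|_k$.*

*(c) If $\Omega$ is a polytope and $g_1,g_2$ are analytic, then*

$$N(\varepsilon)\le C/\varepsilon,\qquad\operatorname{gap}(\hat x_T)\le C/T.$$

*Moreover, $f^*-f(x_T)=O(1/T)$ along each run.*

*(d) If $\Omega$ is semialgebraic and $g_1,g_2$ are analytic, then $N(\varepsilon)\le C\varepsilon^{-3/2}$ and $\operatorname{gap}(\hat x_T)\le CT^{-2/3}$.*

*In (c) and (d), $C$ depends only on $\Omega,p,g_1,g_2$.*

Part (a) and the case $k\le d$ of (b) follow from standard arguments. For $C^\infty$ objectives, (b) holds for every $k$ and gives the rate $T^{-1+o(1)}$. The split $g_1=pf$, $g_2=(1-p)f$ makes $\varphi=0$, so the theorem includes Frank–Wolfe with exact gradients.

The proof is in Appendix A. A step with gap about $\varepsilon$ raises $f$ by at least about $\varepsilon^2$. The usual analysis compares the sum of these gains with the whole range of $f$. We compare it with the measure of the values that $f$ takes at nearly stationary points, which is much smaller when $k>d$.

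**Theorem 2 (Exactness of the exponent).** *Fix $\Omega$, $p$, $k\ge2$ and $\alpha'>\alpha$. There is $c>0$ such that, for every $T$, some $g_1,g_2$ with $\|g_1\|_k,\|g_2\|_k\le1$ and some $x_1\in\Omega$ force every run of Algorithm 2 to satisfy*

$$\min_{t\le T}\operatorname{gap}(x_t)\ge cT^{-\alpha'}.$$

The proof is in Appendix B. The next theorem, proved in Appendix C, concerns the unmodified algorithm. Write $b_T=\sqrt{\log\log T/T}$.

**Theorem 3 (Rate of the original BOPE).** *Run Algorithm 1 on a polytope.*

*(a) If $g_1,g_2$ are $k$-smooth, then almost surely $\min_{t\le T}\operatorname{gap}(x_t)=O((\log T)^{-1/\theta})$.*

*(b) If $g_1,g_2$ are analytic, then almost surely $f(x_t)$ converges to a stationary value $f^*$, and*

$$|f(x_T)-f^*|=O(b_T),\qquad\frac1T\sum_{t=T}^{2T}\operatorname{gap}(x_t)=O(b_T),\qquad\operatorname{gap}(x_T)=O(\sqrt{b_T}).$$

*(c) For every $p$ and every even $n\ge2$, there are polynomials $g_1,g_2$ on $[-1,1]^d$, with $f$ concave of degree $n$, and a constant $c>0$ with the following property. Almost surely, for infinitely many $T$ and all $t\in[T,2T]$,*

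$$\operatorname{gap}(x_t)\ge c\,b_T,\qquad f^*-f(x_t)\ge c\,b_T^{\,n/(n-1)}.$$

Thus the averaged bound in (b) is sharp, including its iterated logarithm. The exponent $1/2$ for objective values cannot be increased over the analytic class. With $n=2$, part (c) refutes an almost sure $O(1/T)$ rate for the gap and for the objective error. It also refutes that rate for the distance to the stationary set, because the gap is Lipschitz.

**TABLE 1.** Bounds on the best gap within $T$ iterations.

| Method | Objective | Domain | Rate |
|---|---|---|---|
| BOPE, by the argument of [1] | 2-smooth | convex | $1/\log T$ |
| Frank–Wolfe [3], [4] | 2-smooth | convex | $T^{-1/2}$ |
| BOPE, Theorem 3 | $k$-smooth, $k>d$ | polytope | $(\log T)^{-(k-1)/(d-1)}$ |
| BOPE, Theorem 3 | analytic | polytope | $\sqrt{\log\log T/T}$ |
| Algorithm 2 | $k$-smooth, $k>d$ | polytope | $T^{-(k-1)/(k+d-2)}$ |
| Algorithm 2 | analytic | semialgebraic convex | $T^{-2/3}$ |
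| Algorithm 2 | analytic | polytope | $1/T$ |

## IV. CASE STUDIES: TEXT ANALYSIS AND RECOMMENDER SYSTEMS

Both applications in [1] estimate a vector $x$ of $K$ topic proportions by maximizing

$$f(x)=\sum_jc_j\log\sum_{i=1}^Kx_i\beta_{ij}+(\alpha_0-1)\sum_{i=1}^K\log x_i-\frac\lambda2\|x-\mu\|^2.$$

Here $c_j$ are word counts, $\beta$ is the topic matrix, $\alpha_0$ is the Dirichlet parameter, and $\mu$ is an item's latent factor. Latent Dirichlet allocation has $\lambda=0$, and the CTMP recommender model has $\lambda>0$.

As in [2], restrict $x$ to the truncated simplex $\{\sum_ix_i=1,\ x_i\ge\varepsilon_0\}$, with $0<\varepsilon_0<1/K$. Assume that $K\ge3$ and that every observed word has positive probability under some topic. Then every term of $f$ is analytic near this polytope.

Theorems 1(c) and 3(b) therefore apply to every document and every Dirichlet parameter, including the non-concave range $\alpha_0<1$. Degenerate and non-isolated stationary points are allowed.

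## V. CONCLUSION

The original BOPE does not have the rate stated in [1]. Balanced draws and an adaptive step achieve that rate for analytic objectives on polytopes, and come within a factor $T^{o(1)}$ of it for all $C^\infty$ objectives. For finite smoothness, the exact exponent is $\max\{\frac12,\frac{k-1}{k+d-2}\}$.

Our constants can grow rapidly with $d$ and $k$. We do not prove local maximality, and we prove convergence to a single point only when stationary points are isolated. Theorem 2 concerns Algorithm 2 and is not a lower bound for all algorithms. We do not claim sharpness for Theorem 1(d), Theorem 3(a), or the last-iterate gap bound in Theorem 3(b).

## APPENDIX A: PROOF OF THEOREM 1

Constants $c,C>0$ may change from line to line. Let $D=\operatorname{diam}\Omega$ and $B=D\max_\Omega\|\nabla\varphi\|$. Comparing $a_t^i$ with a maximizer of $\langle\nabla f(x_t),\cdot\rangle$ and using (2) gives

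$$\langle\nabla f(x_t),a_t^i-x_t\rangle\ge\operatorname{gap}(x_t)-B|h_t^i|.\tag{3}$$

For Algorithm 2, it follows that

$$\operatorname{gap}(x_t)-B/t\le\Delta_t\le\operatorname{gap}(x_t).\tag{4}$$

If $\nabla f$ is $L$-Lipschitz, the gap is Lipschitz with constant $LD+\max_\Omega\|\nabla f\|$.

When $\Omega$ is a polytope, translate it so that $\Omega=\{x:\ell_i(x)\ge0\text{ for all }i\}$, with finitely many functions $\ell_i(x)=1-\langle n_i,x\rangle$. For $x\in\Omega$ and $\eta\ge0$,

$$\ell_i(x+v)\ge-\eta\text{ for all }i\quad\Longrightarrow\quad\langle\nabla f(x),v\rangle\le\operatorname{gap}(x)+C\eta.\tag{5}$$

Indeed, the hypothesis says that $x+v=(1+\eta)a$ for some $a\in\Omega$.

We use three standard facts.

**(F1)** Fix a semialgebraic family of pairs $(A,P)$, where $A\subset\mathbb R^d$ is bounded and $P$ is a polynomial, and fix finitely many affine functions. Then $P(A)$ is a union of a uniformly bounded number of points and open intervals with the following property. Each interval $I$ admits a $C^1$ map $\chi:I\to A$ with $P(\chi(y))=y$, along which all the affine functions are monotone. This is definable choice followed by $C^1$ cell decomposition, applied to the family [15, Chs. 3, 6, 7].

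**(F2)** The structure $\mathbb R_{\rm an}$ generated by restricted analytic functions is o-minimal. A function of one variable definable in it either vanishes near $0^+$ or is asymptotic to a nonzero multiple of a rational power. Every point in the closure of a definable set is the endpoint $x(0)$ of an analytic arc with $x(s)$ in the set for small $s>0$ [16], [17].

**(F3)** Let $f$ be analytic and $\Omega$ semialgebraic. Let $S(y)$ be the distance from $\nabla f(y)$ to the normal cone of $\Omega$ at $y$. For each stationary point $a$, we have $|f(y)-f(a)|\le CS(y)$ for $y\in\Omega$ near $a$. This is a weak form of the nonsmooth Łojasiewicz inequality [18].

Define the set of nearly stationary values

$$V(\varepsilon)=f(\{x\in\Omega:\operatorname{gap}(x)\le\varepsilon\}),$$

and write $|V(\varepsilon)|$ for its Lebesgue measure.

**Lemma 1.** *For all $\varepsilon>0$ we have $|V(\varepsilon)|\le C\varepsilon^{1-\vartheta}$, where $\vartheta=\theta,\ 0,\ \frac12$ under the hypotheses of Theorem 1(b), (c), (d), respectively.*

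*Proof.* Since $f$ is bounded, we may assume $\varepsilon\le1$.

**Case (b).** The claim is trivial if $k\le d$, so let $k>d$. For $x\in\Omega$, define the norm

$$\|v\|_x=\sum_i\frac{|\langle n_i,v\rangle|}{\ell_i(x)+\varepsilon}.$$

If $\|v\|_x\le1$, then $\ell_i(x\pm v)\ge-\varepsilon$ for all $i$. Hence (5) gives

$$\operatorname{gap}(x)\le\varepsilon\quad\Longrightarrow\quad|\langle\nabla f(x),v\rangle|\le C_1\varepsilon\|v\|_x\ \text{ for all }v.\tag{6}$$

*A local estimate.* Let $Q$ be the intersection of $\Omega$ with a closed ball of radius $\delta$ centered in $\Omega$. Let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at the center. On $Q$,

$$|f-P|\le C_2\delta^k,\qquad\|\nabla f-\nabla P\|\le C_2\delta^{k-1}.$$

By (6), every point of $Q$ with gap at most $\varepsilon$ belongs to

$$A=\{x\in Q:\ |\langle\nabla P(x),v\rangle|\le C_1\varepsilon\|v\|_x+C_2\delta^{k-1}\|v\|_1\text{ for all }v\}.$$

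The pairs $(A,P)$ form a semialgebraic family, with parameters the center, $\delta,\varepsilon,C_1,C_2$ and the coefficients of $P$. Apply (F1) with the $\ell_i$ and the coordinate functions. On each resulting interval, $\langle\nabla P(\chi),\chi'\rangle=1$. Integrating and using monotonicity gives

$$|I|\le C_1\varepsilon\sum_i\operatorname{osc}_Q\log(\ell_i+\varepsilon)+2dC_2\delta^k,$$

where $\operatorname{osc}$ denotes maximum minus minimum. The set $f(A)$ lies within $C_2\delta^k$ of $P(A)$, which has boundedly many pieces. Therefore

$$|f(Q\cap\{\operatorname{gap}\le\varepsilon\})|\le C\Big(\delta^k+\varepsilon\sum_i\operatorname{osc}_Q\log(\ell_i+\varepsilon)\Big).\tag{7}$$

*Interior layers.* For $\rho=2^j\varepsilon^{1/k}\le D$, $j\ge0$, consider the points of $\Omega$ whose distance from $\partial\Omega$ lies in $[\rho,2\rho]$. Take

$$\delta=\tfrac12(\varepsilon/\rho)^{1/(k-1)}\le\rho/2.$$

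The $3\rho$-neighborhood of $\partial\Omega$ has volume at most $C\rho$. So a maximal $\delta$-separated subset of the layer has at most $C\rho\delta^{-d}$ points, and the balls of radius $\delta$ around them cover the layer.

On each ball, every oscillation in (7) is at most $4\delta/\rho$, and $\delta^k\le\varepsilon\delta/\rho$. The layer therefore contributes at most

$$C\rho\delta^{-d}\cdot\frac{\varepsilon\delta}{\rho}\le C\varepsilon^{1-\theta}\rho^\theta$$

to $|V(\varepsilon)|$. Since $\theta>0$, the sum over layers is at most $C\varepsilon^{1-\theta}$.

*The boundary layer.* The remaining points lie within $\delta=\varepsilon^{1/k}$ of $\partial\Omega$. They are covered by $C\delta^{1-d}$ balls of radius $\delta$ centered in $\Omega$. By (7), each ball contributes at most $C\varepsilon\log(2/\varepsilon)$. The total is

$$C\varepsilon^{1-(d-1)/k}\log(2/\varepsilon)\le C\varepsilon^{1-\theta},$$

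because $(d-1)/k<\theta$.

**Case (c).** The sets $V(\varepsilon)$ form a family definable in $\mathbb R_{\rm an}$. They are unions of boundedly many intervals with definable endpoints, so $\varepsilon\mapsto|V(\varepsilon)|$ is definable. By (F2), it vanishes near zero or is asymptotic to $c\varepsilon^q$. Case (b), applied for every $k$, forces $q\ge1$.

**Case (d).** The function $S$ of (F3) is lower semicontinuous and vanishes exactly on the compact stationary set. Cover that set by finitely many open neighborhoods from (F3). Outside them, $S$ has a positive lower bound. Hence some finite set $Z\subset\mathbb R$ satisfies $\operatorname{dist}(f(y),Z)\le CS(y)$ for all $y\in\Omega$.

Suppose $\operatorname{gap}(x)\le\varepsilon$, and let $y$ be the projection of $x+\nabla f(x)$ onto $\Omega$. The vector $x+\nabla f(x)-y$ is normal to $\Omega$ at $y$. Consequently

$$\|y-x\|^2\le\langle\nabla f(x),y-x\rangle\le\varepsilon,\qquad S(y)\le(1+L)\sqrt\varepsilon.$$

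So $f(x)$ lies within $C\sqrt\varepsilon$ of $Z$. ∎

The next lemma is a polyhedral analogue of the Bochnak–Łojasiewicz inequality [19], proved by the usual curve selection method.

**Lemma 2.** *Let $f$ be analytic, $\Omega$ a polytope, and $f^*\in\mathbb R$. Then $\operatorname{gap}(x)\ge\frac34(f^*-f(x))$ whenever $x\in\Omega$ and $f(x)$ is sufficiently close to $f^*$.*

*Proof.* Suppose not. By compactness and (F2), there is an analytic arc $x(s)$ in $\Omega$ with $f(x(0))=f^*$ along which the inequality fails for $s>0$. Then $e(s)=f^*-f(x(s))$ is positive for $s>0$ and vanishes at zero to some order $n\ge1$. Put $v=-\frac{7}{8n}sx'(s)$. We have

$$\langle\nabla f(x(s)),v\rangle=\tfrac{7}{8n}se'(s)=(\tfrac78+o(1))e(s).$$

Let $\lambda_i(s)=\ell_i(x(s))\ge0$. Then $\ell_i(x(s)+v)=\lambda_i-\frac7{8n}s\lambda_i'$. If $\lambda_i$ has order $r\le n$ at zero, this equals $(1-\frac{7r}{8n}+o(1))\lambda_i\ge0$. Otherwise it is $O(s^{n+1})=o(e(s))$. By (5), $\operatorname{gap}(x(s))\ge(\frac78+o(1))e(s)$, a contradiction. ∎

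**Proof of Theorem 1(a).** The values $f(x_t)$ are nondecreasing and bounded.

Suppose $\liminf_t\operatorname{gap}(x_t)>0$. By (4) and uniform continuity of $\nabla f$, every late step with $\gamma_t$ below a fixed positive threshold is accepted. Hence $M_t$ stays bounded. Every late step then raises $f$ by a fixed amount, which is impossible. So the lower limit is zero.

If $\limsup_t\operatorname{gap}(x_t)>2\varepsilon>0$, there are infinitely many disjoint passages from gap above $2\varepsilon$ to the first later iterate with gap below $\varepsilon$. By uniform continuity of the gap, each passage has length at least some $r>0$. Every step satisfies

$$f(x_{t+1})-f(x_t)\ge\Delta_t\|x_{t+1}-x_t\|/(2D).$$

So each late passage raises $f$ by at least $r\varepsilon/(4D)$, which is again impossible.

Thus $\operatorname{gap}(x_t)\to0$ and all limit points are stationary. Since $\gamma_t\le\Delta_t\to0$, the set of limit points is connected. It is a single point if stationary points are isolated.

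**Proof of Theorem 1(b)–(d).** Now $\nabla f$ is $L$-Lipschitz, so

$$f(y_t)\ge f(x_t)+\gamma_t\Delta_t-\tfrac12LD^2\gamma_t^2.$$

The step is accepted whenever $M_t\ge LD^2$. Therefore $M_t\le\max\{1,2LD^2\}$, and at most $C$ steps are rejected. As $\Delta_t$ is bounded, every accepted step satisfies

$$f(x_{t+1})-f(x_t)\ge c\Delta_t^2.\tag{8}$$

Fix $\rho\ge\varepsilon$. Consider accepted steps with $t\ge2B/\varepsilon$ and $\operatorname{gap}(x_t)\in[\rho,2\rho)$. By (4), $\rho/2\le\Delta_t<2\rho$. The segment $[x_t,x_{t+1}]$ has length at most $2D\rho$, so the gap is at most $C_3\rho$ along it. By the intermediate value theorem,

$$[f(x_t),f(x_{t+1})]\subset V(C_3\rho).\tag{9}$$

These intervals have disjoint interiors, and by (8) each has length at least $c\rho^2$. Lemma 1 bounds their number by $C\rho^{-1-\vartheta}$. Summing over $\rho=2^j\varepsilon$, $j\ge0$, gives

$$N(\varepsilon)\le2B/\varepsilon+C+C\varepsilon^{-1-\vartheta}\le C\varepsilon^{-1-\vartheta}.$$

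Hence some $t\in[T/2,T]$ has gap at most $CT^{-1/(1+\vartheta)}$. By (4), $\operatorname{gap}(\hat x_T)$ exceeds this by at most $2B/T$. This proves all the counting and gap bounds.

It remains to bound $e_t=f^*-f(x_t)$ in (c). Let $T$ be large enough that all steps from $T/2$ on are accepted and Lemma 2 applies to them. Suppose $e_T>8B/T$. For $T/2\le t<T$, Lemma 2 and (4) give $\Delta_t\ge\frac34e_t-B/t\ge e_t/2$. By (8), $1/e_{t+1}\ge1/e_t+c$. Summing gives $e_T\le C/T$. ∎

## APPENDIX B: PROOF OF THEOREM 2

We construct a long path whose nearby points are not too far apart along the path. This allows a smooth objective with a gently rising ridge along it. Let $\kappa=\min\{k,d\}$.

**Lemma 3.** *There are $q\in(1,\kappa)$ arbitrarily close to $\kappa$ with the following property. For some geometric sequence $R_m\to\infty$, there are self-avoiding lattice paths $P_m\subset[0,R_m]^d$ of length between $R_m^q$ and $9R_m^q$. Any two vertices $x,y$ of $P_m$ are at path distance at most $C\|x-y\|_1^q$, with $C$ independent of $m$.*

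*Proof.* Take an odd $n\ge9$. There is a lattice path $H$ from $0$ to $ne_1$ that visits each point of $\{0,\dots,n\}^\kappa\times\{0\}^{d-\kappa}$ once. To obtain it, traverse the slices of fixed first coordinate alternately forward and backward along a Hamiltonian path of the slice that starts at its origin. The length of $H$ is $\nu=(n+1)^\kappa-1\ge10n$. Set

$$R_m=(5n)^m,\qquad q=\log\nu/\log(5n).$$

Then $1<q<\kappa$, and $q\to\kappa$ as $n\to\infty$.

Let $P_0$ be the edge $[0,e_1]$. Given $P_m$, running from $0$ to $R_me_1$, enlarge $H$ by the factor $5R_m$. Replace the middle fifth of every edge by a congruent lattice copy of $P_m$, oriented so that its surrounding cube of side $R_m$ lies in $[0,R_{m+1}]^d$. Call the result $P_{m+1}$.

In the direction of its own edge, each cube stays at least $2R_m$ away from $5R_m\mathbb Z$. In every other coordinate, it stays within $R_m$ of that edge. It is therefore at distance at least $R_m$ from all other cubes and edges. In particular, $P_{m+1}$ is self-avoiding.

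The lengths satisfy $\Lambda_0=1$ and $\Lambda_{m+1}=\nu(\Lambda_m+4R_m)$. Since $5n/\nu\le\frac12$, we obtain $\nu^m\le\Lambda_m\le9\nu^m$, and $\nu^m=R_m^q$.

We prove the distance bound with $C=9\nu$ by induction. Let $x,y$ be vertices of $P_{m+1}$. If $\|x-y\|_1\ge R_m$, use $\Lambda_{m+1}\le9\nu R_m^q$. Otherwise there are three cases.

- Both points lie in one copy of $P_m$. The induction hypothesis applies.
- Neither lies in a copy. They then lie on straight pieces attached to the same vertex of the enlarged $H$, and their path distance is $\|x-y\|_1$.
- One point, $x$, lies in a copy, and $y$ lies on a straight piece attached to that copy at $z$. Then $\|x-y\|_1=\|x-z\|_1+\|z-y\|_1$. Use the induction hypothesis for $x,z$ and the inequality $a^q+b^q\le(a+b)^q$. ∎

**The ridge.** Fix such a $q$, and let $m\ge1$. All constants below are independent of $m$. Translate $\Omega$ so that it contains the ball of radius $2r$ about zero, with $r\le1$, and put $c_0=r/D$.

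Round each corner of $P_m$, within distance $1/4$ of the corner, using congruent copies of one smooth arc. This gives a smooth embedded curve $\Gamma$ of length $\Lambda$, with $R_m^q/2\le\Lambda\le CR_m^q$. For $z$ near $\Gamma$, let $s(z)$ be the arclength coordinate of the nearest point, and let $w(z)=\operatorname{dist}(z,\Gamma)^2$. Put

$$E=\{z:\ w(z)\le\rho^2,\ 1\le s(z)\le\Lambda-1\}.$$

Only finitely many local shapes of $\Gamma$ occur. So there is a $\rho\le1/4$, independent of $m$, such that $s$ and $w$ are smooth on the $\rho$-neighborhood of $E$, with derivatives of orders $1,\dots,k$ bounded by $C$. On that neighborhood we may also assume

$$\tfrac12\le\|\nabla s\|\le2,\qquad\nabla s\perp\nabla w,\qquad\|\nabla w\|=2\sqrt w.$$

Define $u=s-Kw$ with $K=4/(c_0\rho)$. Then $\frac12\le\|\nabla u\|\le C$ on $E$.

**Extension.** Let $J_y$ be the Taylor polynomial of $u$ of degree $k-1$ at $y$. We claim that

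$$|\partial^\beta u(z)-\partial^\beta J_y(z)|\le C\|z-y\|^{k-|\beta|}\qquad(y,z\in E,\ |\beta|<k).\tag{10}$$

For $\|z-y\|<\rho$, this is Taylor's theorem. For $\|z-y\|\ge\rho$, the derivatives of positive order are bounded, and Lemma 3 gives

$$|u(z)-u(y)|\le C(1+\|z-y\|)^q\le C\|z-y\|^k.$$

This proves (10).

Let $\delta=r/(2\sqrt dR_m)$, so that $\delta E$ lies in the ball of radius $r$. On $\delta E$, the function $\delta^ku(x/\delta)$ satisfies (10) with the same constant. Its derivatives of order less than $k$ are bounded by $C$, including order zero because $q\le k$.

Whitney's extension theorem [20, Ch. VI, Thm. 4] states that bounded jets satisfying (10) on a closed set extend to a $k$-smooth function on $\mathbb R^d$, with norm controlled by these bounds, $d$ and $k$. Multiply this extension by a small constant $\eta>0$, independent of $m$. We obtain $f$ with $\|f\|_k\le1$ and

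$$\nabla f(x)=\eta\delta^{k-1}\nabla u(x/\delta)\qquad(x\in\delta E).$$

Take $g_1=pf$ and $g_2=(1-p)f$, so that both mixtures equal $f$.

**The trajectory.** Write $z_t=x_t/\delta$, and start with $z_1$ at the midpoint of $\Gamma$. While $z_t\in E$,

$$r\|\nabla f(x_t)\|\le\operatorname{gap}(x_t)\le D\|\nabla f(x_t)\|.\tag{11}$$

Both linear programs attain the gap, and $\gamma_t\le\operatorname{gap}(x_t)$. Hence the displacement $v=z_{t+1}-z_t$, which is zero after a rejection, satisfies

$$\langle\nabla u(z_t),v\rangle\ge c_0\|\nabla u(z_t)\|\,\|v\|,\qquad\|v\|\le\sigma:=C\eta\delta^{k-2}.$$

Since $k\ge2$ and $\delta\le1$, we can make $\sigma$ uniformly small by the choice of $\eta$.

We show that the bound $\sqrt{w(z_t)}\le3\rho/4$ is preserved. If $\sqrt{w(z_t)}\le\rho/2$, it suffices that $\sigma\le\rho/4$. Otherwise $\|\nabla u(z_t)\|\ge K\rho$, and

$$-K\langle\nabla w,v\rangle=\langle\nabla u,v\rangle-\langle\nabla s,v\rangle\ge(c_0K\rho-2)\|v\|=2\|v\|.$$

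Then $w(z_{t+1})\le w(z_t)-2\|v\|/K+C\|v\|^2\le w(z_t)$ for small $\eta$.

Each step changes $s$ by at most $2\sigma$. Thus $z_t\in E$ for all $t\le\Lambda/(8\sigma)$, and in particular for all $t\le c\delta^{2-k-q}$. During this time, (11) gives $\operatorname{gap}(x_t)\ge c\delta^{k-1}$.

Given $T$, choose the least $m\ge1$ for which this time is at least $T$. Since $R_m$ is geometric, $\delta\ge cT^{-1/(k+q-2)}$. Therefore

$$\min_{t\le T}\operatorname{gap}(x_t)\ge cT^{-(k-1)/(k+q-2)}.$$

As $q\to\kappa$, the exponent tends to $\alpha$. Choosing $q$ so that it is at most $\alpha'$ completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 3

By the law of the iterated logarithm, $h_t^l=O(b_t)$ almost surely. The greedy choice is at least as good as the first candidate. So (3) and the Lipschitz gradient give, almost surely for all large $t$,

$$f(x_{t+1})\ge f(x_t)+\frac{\operatorname{gap}(x_t)-C_4b_t}{t}.\tag{12}$$

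**Part (a).** Let $\varepsilon=\min_{\sqrt T\le t\le T}\operatorname{gap}(x_t)$. We may assume that $T$ is large and $\varepsilon\ge T^{-1/8}$. By (12), each step in this range raises $f$ by at least $\operatorname{gap}(x_t)/(2t)$. Its length is at most $D/t\le D\operatorname{gap}(x_t)$.

Thus (9) holds for the steps in this range with gap in $[\rho,2\rho)$, and their intervals have disjoint interiors. By Lemma 1, the sum of $1/t$ over these steps is at most $2|V(C_3\rho)|/\rho\le C\rho^{-\theta}$. Summing over $\rho=2^j\varepsilon$ gives $\frac12\log T-1\le C\varepsilon^{-\theta}$, as required.

**Part (b).** We have $\sum_{t\ge T}b_t/t=O(b_T)$. Since $f$ is bounded, (12) shows that $f(x_t)$ converges to some $f^*$. It also shows that $e_t=f^*-f(x_t)$ satisfies $e_T\ge-Cb_T$ for large $T$.

By Lemma 2 and (12), for all large $t$,

$$e_{t+1}\le\Big(1-\frac3{4t}\Big)e_t+\frac{C_4b_t}{t}.$$

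Also $b_{t+1}\ge(1-\frac1{2t})b_t$. Choose $K\ge4C_4$ such that $e_t\le Kb_t$ at one such $t$. Induction preserves this inequality, so $|e_T|=O(b_T)$.

Summing (12) now gives

$$\sum_{t\ge T}\operatorname{gap}(x_t)/t=O(b_T).\tag{13}$$

This proves the averaged bound and shows that $\liminf_t\operatorname{gap}(x_t)=0$. Since the gap is Lipschitz and step $t$ has length at most $D/t$,

$$\operatorname{gap}(x_t)^2-\operatorname{gap}(x_{t+1})^2\le C\operatorname{gap}(x_t)/t.$$

Sum this from $T$ up to indices along which the gap tends to zero. By (13), $\operatorname{gap}(x_T)^2=O(b_T)$. In particular, all limit points are stationary, and $f^*$ is a stationary value.

**Part (c).** Let $y$ denote the first coordinate on $[-1,1]^d$, and set

$$f=-y^n/n,\qquad g_1=pf+p(1-p)y,\qquad g_2=(1-p)f-p(1-p)y.$$

Then $\varphi=y$ and $\operatorname{gap}(x)=|y|^{n-1}(1+|y|)$. By part (b), the first coordinate $y_t$ of $x_t$ tends to zero, and $f^*=0$.

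Up to a bounded vector, $W_t=(th_t^l,th_t^u)/\sqrt{p(1-p)}$ is a planar random walk whose increments have independent, centered coordinates of variance one. Strassen's theorem [21] states that, almost surely, every absolutely continuous $\psi:[0,1]\to\mathbb R^2$ with $\psi(0)=0$ and $\int_0^1\|\psi'\|^2\le1$ is a uniform limit point, as $m\to\infty$, of

$$s\longmapsto W_{\lfloor sm\rfloor}/\sqrt{2m\log\log m}.$$

Take $\psi(s)=(s/2,s/2)$ and $T=\lfloor m/2\rfloor$. Then, almost surely, infinitely many $T$ satisfy

$$\min\{h_t^l,h_t^u\}\ge c_1b_T\qquad\text{for all }t\in[T/2,2T],$$

where $c_1>0$ depends only on $p$.

Fix a large such $T$, and put $\zeta=(c_1b_T)^{1/(n-1)}$. Whenever $y_t<\zeta$ in this time range, both derivatives $h_t^i-y_t^{n-1}$ are positive. Both linear programs then return points with first coordinate $1$, so

$$1-y_{t+1}=(1-1/t)(1-y_t).$$

If this held throughout $[T/2,T]$, we would have $y_T=\frac12+o(1)$, contradicting $y_t\to0$. So $y_t$ reaches $\zeta$ by time $T$.

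From then until time $2T$, the coordinate increases whenever it is below $\zeta$, and it falls by at most $4/T$ in any step. Thus $y_t\ge\zeta-4/T\ge\zeta/2$ on $[T,2T]$. Substituting into the formulas for $f$ and the gap gives both lower bounds. ∎

## REFERENCES

[1] X. Bui, H. Vu, O. Nguyen, and K. Than, "MAP estimation with Bernoulli randomness, and its application to text analysis and recommender systems," *IEEE Access*, vol. 8, 2020.

[2] K. Than and T. Doan, "Guaranteed inference in topic models," arXiv:1512.03308, 2015.

[3] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[4] F. Pedregosa, G. Négiar, A. Askari, and M. Jaggi, "Linearly convergent Frank-Wolfe with backtracking line-search," in *Proc. AISTATS*, 2020.

[5] T. Hu, "Robustness of the Frank-Wolfe method under inexact oracles and the cost of linear minimization," arXiv:2601.11548, 2026.

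[6] J. Bolte, C. W. Combettes, and E. Pauwels, "The iterates of the Frank-Wolfe algorithm may not converge," arXiv:2202.08711, 2022.

[7] F. Rinaldi and D. Zeffiro, "Avoiding bad steps in Frank-Wolfe variants," *Comput. Optim. Appl.*, vol. 84, 2023.

[8] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," *Math. Program.*, vol. 202, 2023.

[9] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157, 2023.

[10] H. Zhou, M. Sugiyama, and T. Suzuki, "Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds," arXiv:2610.02791, 2026.

[11] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[12] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

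[13] A. Norton, "Functions not constant on fractal quasi-arcs of critical points," *Proc. Amer. Math. Soc.*, vol. 106, 1989.

[14] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[17] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[18] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.

[19] J. Bochnak and S. Łojasiewicz, "A converse of the Kuiper-Kuo theorem," in *Proc. Liverpool Singularities Symposium I*, Lecture Notes in Math., vol. 192, 1971.

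[20] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[21] V. Strassen, "An invariance principle for the law of the iterated logarithm," *Z. Wahrsch. Verw. Gebiete*, vol. 3, 1964.
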